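# Training Recurrent Networks Online Without Replay: A Memory Dichotomy for Group Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

Online methods for training recurrent neural networks (RNNs) either store past observations in a buffer or carry a compact summary forward. We determine when a summary is enough, for recurrences whose transitions lie in a fixed finite group $G$. Each of $m$ tokens applies an unknown, uniformly random element of $G$. An episode consists of $L$ uniformly random tokens, and a known readout of their product is revealed at its end. We identify a constant $\varepsilon_*$, determined by the group and the readout, with the following properties when $m$ is large, $m^2\le L\le 2^{cm}$ and computation is unrestricted. With $\mathrm{poly}(m)$ bits and episodes, a learner reaches error $\varepsilon_*+1/m$. With $cmL/\log^2L$ bits, no learner gets below $\varepsilon_*-2^{-cm}$ in $2^{cm}$ episodes. With a replay buffer of $O(mL\log m)$ bits, a learner makes $O(m)$ mistakes in total. If the product itself is revealed, then $\varepsilon_*=0$ exactly when $G$ is solvable, and for that case we give an efficient algorithm with $O(m^2)$ bits. The constant vanishes for all readouts exactly when $G$ is nilpotent. We prove a similar lower bound for a three-unit linear RNN whose transitions are random rotations.

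## 1 Introduction

An agent that predicts from a partially observable stream has to build its own state. An RNN does this with a fixed amount of memory, however long the stream is. Learning the RNN may take much more. When the parameters change, the state they would have produced depends on observations that have already gone by.

Online training methods deal with this in two ways. Real-Time Recurrent Learning (RTRL) (Williams and Zipser, 1989) and its approximations (Tallec and Ollivier, 2017) carry a trace forward and discard the observations. Truncated backpropagation through time (BPTT) (Williams and Peng, 1990) and recurrent replay (Kapturowski *et al.*, 2019) store them. Fixed Point Propagation (FPP) (Nath *et al.*, 2020) removes the need for long gradients by treating the states in a buffer as variables to be learned. It still keeps the buffer. This leaves open whether stored history is a convenience or a necessity, and how much of it is needed.

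Several lines of work bear on this question. Solvability of the transition group governs which state-tracking tasks shallow parallel architectures are known to *represent* (Barrington, 1989; Liu *et al.*, 2023; Merrill *et al.*, 2024). Giapitzakis *et al.* (2025) show that permutation automata are hard to learn from statistical queries. Such hardness does not decide whether history must be stored: it also holds for parity, where token counts summarize an episode. Qureshi (2026) bounds the information needed to reconstruct the state of a linear RNN after its parameters change. Finally, there are memory lower bounds that apply to every learner (Raz, 2016; Kol *et al.*, 2017; Garg *et al.*, 2018; Brown *et al.*, 2022). One can embed their hard problems in a specially built recurrence, but this does not tell us whether a given recurrence is hard.

In this paper, we answer the question for every finite group of transitions and every readout, with random teachers, random inputs and one label per episode. For long episodes, the attainable error has a plateau as a function of memory. A summary whose size is independent of the episode length reaches the plateau. To get below it without exponentially many episodes, a learner needs as much memory as a replay buffer of about $m$ whole episodes, up to logarithmic factors. We compute the height of the plateau exactly. The lower bound is unconditional, and it applies whatever architecture or update rule the learner uses.

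## 2 Problem Setting and Background

Fix a finite group $G$ and a *readout* $\phi:G\to\mathcal Y$. There are $m$ tokens. The *teacher* is an assignment $\theta\in G^m$, drawn uniformly. An episode is a word $w$ of $L$ independent uniform tokens, and the state follows

$$s_0=1,\qquad s_t=s_{t-1}\theta_{w_t}. \tag{1}$$

We write $\theta(w)=s_L$. At the end of the episode the learner predicts $y=\phi(\theta(w))$ and then sees it. Episodes are independent and share the same teacher. When group elements are written as matrices, (1) is a linear RNN with input-dependent transitions. It covers every automaton whose tokens permute its states.

A *learner with $S$ bits* occupies one of $2^S$ memory states. It updates this state after each token and each label. Its rule is arbitrary, and may depend on $G,\phi,m,L$, the time and random coins. Weights, optimizer statistics, traces and buffers all count as memory. Its *error* on an episode is the probability of a wrong prediction, over the teacher, the data and the coins.

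Throughout, $c,C>0$ depend only on $G$ and $\phi$ and may change between occurrences. Logarithms have base 2. For a group $K$, let $\gamma_\infty(K)$ be the last term of the series $K\ge[K,K]\ge[[K,K],K]\ge\cdots$. It is the smallest normal subgroup of $K$ with nilpotent quotient, and it is normal in $G$ whenever $K$ is.

## 3 Learning the State One Layer at a Time

We begin with a situation in which part of the teacher is known. Let $K$ be normal in $G$, and suppose we know $\bar\theta=\theta\bmod K$. The coarse state $s_tK$ can then be computed exactly as the tokens arrive.

Let $K'\le K$ be normal in $G$, with $K/K'$ nilpotent. A *lift* of $\bar\theta$ is an assignment $\theta'\in(G/K')^m$ that reduces to $\bar\theta$. The *signature* of an episode is the tuple of values $\theta'(w)$ over all lifts. There can be exponentially many lifts, but the signature fits in $\mathrm{poly}(m)$ bits and can be updated one token at a time (Lemma 1). It lets us evaluate every lift on an episode that we have not stored. This count is classical for nilpotent groups (see Higman, 1967; Barrington *et al.*, 1990).

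The finest quotient available in this way is $G/\gamma_\infty(K)$, but the labels may not identify all of it. For a normal subgroup $N$, let $\phi^N(g)\in\mathbb R^{\mathcal Y}$ be the distribution of the label on the coset $gN$:

$$\phi^N_y(g)=\Pr_{x\in N}[\phi(gx)=y].$$

For a function $\Phi$ on $G$, the elements that it cannot detect form a normal subgroup

$$\mathrm{Inv}(\Phi)=\{x:\ \Phi(gxg')=\Phi(gg')\text{ for all }g,g'\in G\}.$$

This suggests the chain

$$K_0=G,\qquad N_i=\gamma_\infty(K_i),\qquad K_{i+1}=K_i\cap\mathrm{Inv}(\phi^{N_i}). \tag{2}$$

Since $N_i\le K_{i+1}\le K_i$, each $K_i/K_{i+1}$ is nilpotent. The chain stabilizes at a normal subgroup $K_*$. We define

$$\varepsilon_*=\mathbb E_{g\in G}\Big[1-\max_y\phi_y^{K_*}(g)\Big]. \tag{3}$$

This is the least error of a predictor that knows a uniform state only modulo $K_*$.

Algorithm 1 follows the chain. It keeps a short list of candidates, because labels can leave the teacher ambiguous up to a symmetry. We call an assignment into a quotient of $G$ *balanced* if each element of that quotient is the value of at least $m/(4|G|)$ tokens. We write $e_y$ for the indicator vector of $y$.

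---

**Algorithm 1** Layered state learning

1. Start with a list containing the trivial assignment into $G/K_0$.
2. For each $i$ with $K_{i+1}\ne K_i$, in order:
   - For $m^4$ episodes, store the label and the signature for each list entry, using $K'=K_{i+1}$.
   - For each entry, score its balanced lifts $\theta'$ by the average of $\|\phi^{N_i}(\theta'(w))-e_y\|^2$.
   - Keep the lifts within $3m^{-5/4}$ of that entry's lowest score. If the entry has more than $|G|^{|G|}$ such lifts, keep none of them.
   - Replace the list by the kept lifts.
3. Test each predictor $\arg\max_y\phi^{K_*}_y(\theta'(w))$ on $m^4$ further episodes, and use the best from then on.

---

## 4 Memory Results

In this section we state three results. The first shows that Algorithm 1 learns everything that can be learned without nearly the memory of replay. The second gives an efficient algorithm for solvable groups, and the third treats real-valued weights. Appendix A contains the proofs.

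### 4.1 The Error Attainable Without Replay

**Theorem 1.** *For every finite group $G$ and readout $\phi$ there are $c,C>0$ such that the following hold for all sufficiently large $m$ and all $m^2\le L\le2^{cm}$.*

*(a) Algorithm 1 uses at most $m^C$ bits. After $Cm^4$ episodes, its error is at most $\varepsilon_*+1/m$.*

*(b) Every learner that keeps at most $cmL/\log^2L$ bits between episodes has error at least $\varepsilon_*-2^{-cm}$ on each of the first $2^{cm}$ episodes.*

*(c) There is a learner that stores $O(m)$ episodes, in $O(mL\log m)$ bits, and makes at most $m\log|G|$ mistakes in total.*

Part (b) allows unlimited memory *within* an episode. It therefore covers exact BPTT on each new episode, as well as RTRL, truncated BPTT and FPP. Although no dependency reaches beyond the current episode, a buffer covering that episode is too small whenever $\varepsilon_*>0$. The learners in (a) and (c) may take exponential time.

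The main step in (b) is to run $q\approx L/(m\log^2L)$ random teachers on the same word. Their joint state is a random walk on $G^q$. We show that the relevant part of this walk has spectral gap $\Omega(1/\log^2q)$, except with probability $2^{-\Omega(qm)}$ over the teachers. Giapitzakis *et al.* (2025) study such a walk for two automata. A memory bound that grows with $L$ requires us to control a growing number of them. We pass from the gap to memory by the method of Raz (2017) and Garg *et al.* (2018).

### 4.2 Efficient Learning for Solvable Groups

**Theorem 2.** *Let $G$ be solvable and $\phi$ injective. For large $m$ and any $L\ge1$, there is a learner with $O(m^2)$ bits whose error after $O(m\log m)$ episodes is at most $1/m$, for every teacher. It performs $O(1)$ operations per token and $O(m^2)$ operations per label.*

The algorithm carries forward the derivative of the state with respect to the unknown part of each transition, in the sense of Fox (1953). It is an algebraic counterpart of RTRL, in which the linearization at each layer is exact.

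### 4.3 Real-Valued Recurrences

Now let $\theta_1,\dots,\theta_m$ be independent Haar-distributed rotations of $\mathbb R^3$. Let the label $y\in\{-1,1\}$ have conditional mean $\theta(w)_{11}$. This is a linear RNN with three hidden units and a noisy linear readout.

**Theorem 3.** *In this setting, let $m$ be sufficiently large and $m^2\le L\le2^{cm}$. Every learner that keeps at most $cmL/\log^{10}L$ bits between episodes has error at least $1/2-2^{-cm}$ on each of the first $2^{cm}$ episodes. There is a learner that stores the first $Cm\log L$ episodes and has error at most $0.26$ afterwards.*

Three is the smallest dimension in which this happens for rotations. Rotations of the plane commute, so the token counts, which take $O(m\log L)$ bits, summarize an episode.

## 5 Examples

The chain (2) has a simple description for the most common readouts.

**Corollary 1.**

*(i) If $\phi$ is injective, then $K_*$ is the last term of the derived series of $G$, and $\varepsilon_*=1-1/|K_*|$. In particular, $\varepsilon_*=0$ if and only if $G$ is solvable.*

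*(ii) We have $\varepsilon_*=0$ for every readout if and only if $G$ is nilpotent.*

*(iii) Let $G$ be a primitive permutation group on $k\ge2$ states, and let the label be the image of a fixed start state. Then $\varepsilon_*=1-1/k$, unless $G$ is cyclic of prime order.*

| Transitions | Label | $\varepsilon_*$ |
|---|---|---|
| Rotations of a ring | any | $0$ |
| Shuffles of 3 items | whole arrangement | $0$ |
| Shuffles of 3 items | position of one item | $2/3$ |
| Shuffles of 4 items | whole arrangement | $0$ |
| Shuffles of 5 items | whole arrangement | $59/60$ |

Table 1: The height of the plateau in Theorem 1.

The first row is a token-driven version of the Cycle World task used by Nath *et al.* (2020). By (iii), rings of prime length are the only primitive automata on which a learner below the memory bound can beat chance. The third row shows that three states already suffice for the lower bound. In the last row, a learner with $\mathrm{poly}(m)$ bits can find the sign of the permutation, and further memory does not help until it approaches that of replay.

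## 6 Conclusion

We asked whether an online learner of a recurrence has to store its past. For random group recurrences on long random episodes, the answer is decided by one normal subgroup. The state modulo $K_*$ can be learned with memory independent of the episode length. Predicting any better takes nearly the memory of replay, or exponentially many episodes. No change of objective or gradient estimator avoids this.

The results concern a fixed group, a large vocabulary and labels at the ends of episodes. We have not classified automata with non-invertible transitions, or determined which cases can be learned in polynomial time once replay is available.

## A Full Proofs

We use two elementary facts throughout. A uniform teacher is balanced with probability at least $1-2^{-cm}$, by a Chernoff bound. For a balanced teacher, the law of one transition is at least $1/4$ times the uniform law, so $\theta(w)$ is within $(3/4)^L$ of uniform in total variation.

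### A.1 Upper Bounds

Fix a stage of Algorithm 1, and write $K=K_i$, $K'=K_{i+1}$, $N=N_i$ and $\Phi=\phi^N$. By (2), $\Phi$ is a function on $G/K'$.

**Lemma 1.** *For any $\bar\theta\in(G/K)^m$, the signature can be maintained in $m^C$ bits.*

*Proof.* Let $\mathcal C$ be the set of lifts. The signatures of single tokens generate a subgroup $\Sigma\le(G/K')^{\mathcal C}$, and reading a token multiplies the signature by a generator. It suffices to bound $|\Sigma|$.

All coordinates of an element of $\Sigma$ agree modulo $K$. Hence $\Sigma_0=\Sigma\cap(K/K')^{\mathcal C}$ has index at most $|G|$. By Schreier's lemma it is generated by at most $m|G|$ elements. Its exponent divides $|G|$, and it is nilpotent of class at most that of $K/K'$. Its $j$-th lower central factor is abelian and is generated by at most $(m|G|)^j$ iterated commutators of the generators. Multiplying the orders of these boundedly many factors gives $\log|\Sigma|\le m^C$. $\square$

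**Lemma 2.** *Let $\theta$ be balanced and let $\theta'$ be a lift of $\theta\bmod K$. The law of $(\theta'(w),\theta(w))$ is within $C2^{-cL}$, in total variation, of a law invariant under multiplication by $1\times N$.*

*Proof.* For each $g\in G$, choose a pair $(g',g)$ that equals $(\theta'_a,\theta_a)$ for at least $m/(4|G|^2)$ tokens. Let $B$ be the set of these pairs and $P$ the group they generate.

Let $P_K$ consist of the elements of $P$ whose second coordinate lies in $K$. Their first coordinates lie in the nilpotent group $K/K'$, and their second coordinates fill $K$. Thus $\gamma_\infty(P_K)=1\times N$. In particular, $1\times N\le[P,P]$.

Let $P_0$ be the subgroup of products of elements of $B$ whose length is divisible by $|P|$. Since $b^{-1}=b^{|P|-1}$, it is normal in $P$, and all elements of $B$ are congruent modulo it. So $P/P_0$ is cyclic and $1\times N\le P_0$. The sets $B^{j|P|}$ increase with $j$ until they equal $P_0$, so $P_0=B^{|P|^2}$.

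The law of a block of $|P|^2$ tokens therefore has a component of weight $c$ that is uniform on $1\times N$. Except with probability $C2^{-cL}$, some block of the episode is drawn from this component. The whole product then has an invariant law, because $1\times N$ is normal in $(G/K')\times G$. $\square$

Write $\Delta(\theta')=\mathbb E_w\|\Phi(\theta'(w))-\Phi(\theta(w))\|^2$.

**Lemma 3.** *Let $\theta'$ be a balanced lift of $\theta\bmod K$. If $\theta_a=\theta_b$ and $\theta'_a\ne\theta'_b$ for some tokens $a,b$, then $\Delta(\theta')\ge c/m$.*

*Proof.* The element $(\theta'_a)^{-1}\theta'_b$ is a nontrivial element of $K/K'$. By (2), there are $g,g'\in G/K'$ with $\Phi(g\theta'_ag')\ne\Phi(g\theta'_bg')$. These two vectors are at distance at least $1/|G|$.

Draw a word $u$ of length $L-2$ and a token $d$. By balance, $\theta'(u)=g$ and $\theta'_d=g'$ with probability at least $(4|G|)^{-2}$. The teacher takes the same value on $uad$ and $ubd$. So on one of these words the squared distance in $\Delta$ is at least $(2|G|)^{-2}$. The required middle token has probability $1/m$. $\square$

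*Proof of Theorem 1(a).* The list has bounded size at every stage, so Lemma 1 gives the memory bound.

Assume that $\theta$ is balanced and that the list contains $\theta\bmod K$. For a lift $\theta'$ of this entry, let $\mathcal R(\theta')=\mathbb E\|\Phi(\theta'(w))-e_y\|^2$. Under the invariant law of Lemma 2, the mean of $e_y$ given $\theta'(w)$ and $\theta(w)N$ is $\Phi(\theta(w))$. Expanding the square gives

$$\mathcal R(\theta')=\mathcal R(\theta\bmod K')+\Delta(\theta')+O(2^{-cL}).$$

By Hoeffding's inequality, all scores are within $m^{-5/4}$ of their means, except with probability $2|G|^m\exp(-m^{3/2}/2)$. On this event the true lift passes the score test, and every lift that passes has $\Delta\le6m^{-5/4}$. By Lemma 3, for such a lift $\theta'_a$ is a function of $\theta_a$. There are at most $|G|^{|G|}$ such functions, so the true lift is kept.

By induction, the final list contains $\theta\bmod K_*$ with probability at least $1-2^{-cm}$. Its predictor has error at most $\varepsilon_*+(3/4)^L$. The last test adds at most $2m^{-5/4}$, except with probability $2^{-cm}$. The total is at most $\varepsilon_*+1/m$ for large $m$. $\square$

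*Proof of Theorem 1(c).* We use the halving algorithm (see Littlestone, 1988). Store the current episode and all episodes on which a mistake was made. Predict by plurality vote among the assignments consistent with the stored labels. Each mistake removes at least half of these assignments, and there are $|G|^m$ initially. $\square$

### A.2 A Memory Lemma

The next lemma is a variant of the theorem of Garg *et al.* (2018); see also Beame *et al.* (2018) and Garg *et al.* (2021). The ideas of stopping the learner and tracking a high moment are from Raz (2017). We give a proof because we need a general reference distribution and a conclusion about prediction.

**Lemma 4.** *Let $\theta\sim\pi$. Given $\theta$, let $\zeta_1,\zeta_2,\dots$ be independent, with density $\Lambda_\zeta(\theta)\in[0,\Gamma]$ relative to a distribution $Q$, where $\Gamma\ge2$. Suppose that $2^{-\kappa}\le\eta\le\Gamma^{-24}$, and that every measurable $f$ with values in $[0,1]$ satisfies*

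$$Q\big(\,|\mathbb E_\pi[f(\Lambda_\zeta-1)]|>\eta\,\big)\le2^{-\kappa}. \tag{4}$$

*Let $M_n$ be the memory, after $n$ samples, of a deterministic learner that keeps*

$$S\le\frac{\kappa\log(1/\eta)}{24\log\Gamma}$$

*bits between samples. Then the law of $(M_n,\zeta_{n+1})$ is within $(n+2\Gamma)^2\eta^{1/3}$ of $\mathrm{law}(M_n)\otimes Q$ in total variation.*

*Proof.* We may assume $n\le2^{\kappa/2}$, since otherwise the bound exceeds 1. Put $H=\eta^{-1/3}\ge256$ and $p=\kappa/(2\log\Gamma)\ge4$. Let $\mathbb Q$ be the law of the learner's run when the samples are drawn independently from $Q$.

Start from $f_{0,v}=\tilde f_{0,v}=1$. For memory states $v$ with $\mathbb Q(M_t=v)>0$, define functions of $\theta$ by

$$f_{t,v}=\mathbb E_{\mathbb Q}\big[\tilde f_{t-1,M_{t-1}}\Lambda_{\zeta_t}\mid M_t=v\big],\qquad B_{t,v}=\{f_{t,v}>H\},\qquad\tilde f_{t,v}=f_{t,v}\mathbf 1_{B_{t,v}^c}.$$

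Say that the true process *stops* at the first $t$ with $\theta\in B_{t,M_t}$. By induction, $\mathbb Q(M_t=v)f_{t,v}(\theta)$ is the probability, given $\theta$, of reaching $v$ at time $t$ without stopping earlier. The probability of stopping at time $t$ is therefore

$$\sum_v\mathbb Q(M_t=v)\,\mu_{t,v},\qquad\mu_{t,v}=\mathbb E_\pi[f_{t,v}\mathbf 1_{B_{t,v}}].$$

Note that $\mu_{t,v}\le\Gamma H$ and $\pi(B_{t,v})\le\mu_{t,v}/H$.

Fix any set $B$ and let $X_t=\mathbb E_\pi[f_{t,M_t}\mathbf 1_B]$. Under $\mathbb Q$, this is the conditional mean given $M_t$ of

$$X'=\mathbb E_\pi[\tilde f_{t-1,M_{t-1}}\mathbf 1_B\Lambda_{\zeta_t}].$$

We always have $X'\le\Gamma X_{t-1}$. Given $M_{t-1}$, apply (4) to $\tilde f_{t-1,M_{t-1}}\mathbf 1_B/H$. This gives $X'\le X_{t-1}+\eta H$, except with conditional probability $2^{-\kappa}$. By the inequalities of Jensen and Minkowski in $L^p(\mathbb Q)$,

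$$\|X_t\|_p\le(1+\Gamma^p2^{-\kappa})^{1/p}\|X_{t-1}\|_p+\eta H.$$

Since $\Gamma^p2^{-\kappa}=2^{-\kappa/2}$, we obtain $\|X_t\|_p\le2(\pi(B)+t\eta H)$ for $t\le n$. Taking $B=B_{t,v}$ yields

$$\mathbb Q(M_t=v)^{1/p}\,\mu_{t,v}\le2(\mu_{t,v}/H+t\eta H).$$

If $\mathbb Q(M_t=v)\ge(4/H)^p$, this implies $\mu_{t,v}\le t\eta H^2=t/H$. Because $2^S\le H^{p/4}$, the other states have total $\mathbb Q$-probability at most $2^S(4/H)^p\le H^{-2}$. Thus the process stops at time $t$ with probability at most $(t+\Gamma)/H$.

Finally, compare the two laws in the statement. Their parts from runs that have not stopped by time $n$ differ in $L^1$ by

$$\sum_v\mathbb Q(M_n=v)\,\mathbb E_Q\big|\mathbb E_\pi[\tilde f_{n,v}(\Lambda_\zeta-1)]\big|\le\eta H+\Gamma2^{-\kappa}\le(1+\Gamma)/H.$$

Adding the stopping probability, at most $n(n+\Gamma)/H$, proves the claim. $\square$

### A.3 A Spectral Gap for Many Teachers

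We treat two cases together.

- **Finite case.** The subgroup $K$ is normal in a finite group $G$, and $\rho$ is a real irreducible orthogonal representation of $G$ on $V$ with $\rho(K)$ not nilpotent. Set $\nu=2$.
- **Rotation case.** Here $G=K=SO(3)$, and $\rho$ is the standard representation on $V=\mathbb R^3$. Set $\nu=10$.

We use two published results.

*Schmidt's theorem* (see Ballester-Bolinches *et al.*, 2005). A minimal non-nilpotent finite group has the form $R\rtimes\langle h\rangle$, where $R$ is a $p$-group, $[R,R]$ is central in $R$, the quotient $R/[R,R]$ is elementary abelian, and $h$ acts on this quotient irreducibly and nontrivially.

*The Solovay–Kitaev theorem.* There are absolute constants $\epsilon_0,C$ such that, for any $\epsilon_0$-net of $SO(3)$ and any $\epsilon<1/2$, every rotation is within $\epsilon$ of a product of at most $C\log^4(1/\epsilon)$ net elements and their inverses. This is the form established by the recursion of Dawson and Nielsen (2006) for the double cover $SU(2)$.

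In both cases $\rho(K)$ contains a minimal non-nilpotent finite group. For rotations we take the tetrahedral group. Write this group as $R\rtimes\langle\rho(h)\rangle$ with $h\in K$. By irreducibility, we can identify $R/[R,R]$ with the additive group of a finite field $\mathbb F$, so that conjugation by $\rho(h)$ is multiplication by some $\omega\ne1$. Let $\ell\ge2$ be the order of $\omega$, and write $\bar r\in\mathbb F$ for the class of $r\in R$.

If $R$ is abelian, put $\beta(r)=r$. Otherwise fix a noncentral $r_0\in R$ and put $\beta(r)=r_0rr_0^{-1}r^{-1}$. Since commutators are central, $\beta$ is a nontrivial homomorphism that factors through $\mathbb F$. Fix a nontrivial additive character $\mathrm e$ of $\mathbb F$. Then the complexification of $V$ splits orthogonally as

$$V_{\mathbb C}=\bigoplus_{\xi\in\mathbb F}V_\xi,\qquad\beta(r)\text{ acts on }V_\xi\text{ as }\mathrm e(\xi\bar r). \tag{5}$$

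Define $\alpha>0$ by $2\alpha=1-\dim V_0/\dim V$.

Call the first $\lceil m/2\rceil$ tokens *fixed* and the others *free*. In the finite case, the fixed tokens are *spread* if each element of $G$ is the value of at least $m/(4|G|)$ of them. For rotations, partition $SO(3)$ into finitely many cells of positive measure and diameter at most $\epsilon_0$. The fixed tokens are spread if each cell of measure $\lambda$ contains at least $\lambda m/4$ of their values. In both cases this holds with probability at least $1-2^{-cm}$.

We need a standard counting bound from coding theory (compare Bazzi and Mitter, 2006). The *weight* of a function is the fraction of points where it is nonzero.

**Lemma 5.** *There is $\delta>0$, depending only on $\mathbb F$, with the following property. If $\chi_1,\dots,\chi_d$ are $d\ge4$ distinct homomorphisms from a finite abelian group to $\mathbb F^*$, then at most $2^{d/2}$ of their linear combinations have weight at most $\delta$.*

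*Proof.* Distinct characters are linearly independent. So there is a set $I$ of $d$ points such that a combination is determined by its values on $I$. Each translate of $I$ has the same property, since translation multiplies each character by a nonzero scalar.

A combination of weight at most $\delta$ has at most $2\delta d$ nonzero values on at least half of the translates. Hence one translate serves at least half of these combinations. Their number is therefore at most $2\sum_{i\le2\delta d}\binom di|\mathbb F|^i$, which is at most $2^{d/2}$ for small $\delta$. $\square$

**Proposition 1.** *Let $\bar\theta\in G^m$ have spread fixed tokens. Let $\theta^1,\dots,\theta^q$ agree with $\bar\theta$ on fixed tokens. On free tokens let $\theta^j_a=\bar\theta_ah^{z^j_a}$, with the exponents independent and uniform modulo the order of $h$. Define*

$$U_a=\bigotimes_{j=1}^q\rho(\theta^j_a),\qquad T=\frac1m\sum_aU_a.$$

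*If $m,q\ge C$ and $q\le2^{m/20}$, then $\|T\|\le1-c/\log^\nu q$ with probability at least $1-2^{-cqm}$.*

*Proof.* We construct short products of the $U_a$ that move every vector, and then compare them with single steps, as in Diaconis and Saloff-Coste (1993).

**Step 1: a good event.** Let $b=\lceil4\log q\rceil$. Form $J\ge m/(10b)$ disjoint blocks of free tokens. Each block has $b$ *key* tokens and $b$ *mask* tokens. Write $x^j_a=\omega^{z^j_a}$, which is uniform on $\langle\omega\rangle$.

For $\xi\in\mathbb F^q$, a block with keys $a_1,\dots,a_b$, and a mask $a$ of that block, define

$$F_{\xi,a}(u)=\sum_{j=1}^q\xi_jx^j_a\chi_j(u),\qquad\chi_j(u)=\prod_{i=1}^b(x^j_{a_i})^{u_i},\qquad u\in\mathbb Z_\ell^b.$$

Call $\xi$ *heavy* if it has $n\ge\alpha q$ nonzero coordinates. Fix a heavy $\xi$ and a block.

The characters $\chi_j$ are independent and uniform among $\ell^b\ge2^b$ possibilities. If fewer than $n/2$ distinct ones occur on the support of $\xi$, then more than $n/2$ repeat an earlier one. This has probability at most $2^n(q2^{-b})^{n/2}$.

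Now condition on keys that give $d\ge n/2$ distinct characters. Their coefficients in $F_{\xi,a}$ are independent, and each takes any given value with probability at most $1/2$. By Lemma 5, $F_{\xi,a}$ has weight at most $\delta$ with probability at most $2^{-d/2}\le2^{-n/4}$. These events are independent across masks.

Call the block *bad* if at least half of its masks give weight at most $\delta$. For large $q$, this has probability at most

$$2^n(q2^{-b})^{n/2}+2^b2^{-nb/8}\le2^{-nb/10}.$$

Blocks are independent, so at least half of them are bad with probability at most $2^J2^{-nbJ/20}\le2^{-cqm}$. Take a union bound over at most $|\mathbb F|^q$ vectors. With probability at least $1-2^{-cqm}$,

$$\Pr_{a,u}[F_{\xi,a}(u)\ne0]\ge\delta/4\quad\text{for every heavy }\xi, \tag{6}$$

where $a$ is a uniform mask token and $u$ is uniform. Assume (6) from now on.

**Step 2: operators that move a given vector.** Fix a unit vector $v\in V^{\otimes q}$. For $g\in G$ write $\mathbf g=\rho(g)^{\otimes q}$, and call these operators *constants*. For a free token let $Z_a=\bigotimes_j\rho(h)^{z^j_a}$.

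Draw a mask $a$, a vector $u\in\{0,\dots,\ell-1\}^b$ and $r\in R$ uniformly. Using the keys in the block of $a$, put

$$Z=Z_a\prod_iZ_{a_i}^{u_i},\qquad Y=Z\,r^{\otimes q}Z^{-1}.$$

Let $W=Y$ if $R$ is abelian, and let $W$ be the commutator of $r_0^{\otimes q}$ and $Y$ otherwise. By (5), $W$ acts on $V_{\xi_1}\otimes\cdots\otimes V_{\xi_q}$ as the scalar $\mathrm e(\bar rF_{\xi,a}(u))$. Its mean over $r$ is zero whenever $F_{\xi,a}(u)\ne0$. If $\Pi$ projects onto the summands with $\xi$ heavy, then (6) gives

$$\mathbb E\|Wv'-v'\|^2\ge(\delta/2)\|\Pi v'\|^2\quad\text{for every }v'. \tag{7}$$

Let $P$ project onto the orthogonal complement of $V_0$; it is a real symmetric operator. Its average over conjugation by $G$ is symmetric and commutes with $\rho$. By irreducibility, that average is $2\alpha I$. Let $P^{(j)}$ denote $P$ acting on the $j$-th factor. Since $\sum_jP^{(j)}\preceq\alpha qI+q\Pi$, we obtain $\mathbb E_g\|\Pi\mathbf gv\|^2\ge\alpha$.

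Write $|U|_v=\|Uv-v\|$. By (7), some $g$ satisfies

$$\mathbb E\,|\mathbf g^{-1}W\mathbf g|_v^2\ge\alpha\delta/2. \tag{8}$$

**Step 3: comparison with one step.** For orthogonal operators, $|UU'|_v\le|U|_v+|U'|_v$ and $|U^{-1}|_v=|U|_v$. We also have

$$1-\|Tv\|^2=\frac1{2m^2}\sum_{a,a'}\|U_av-U_{a'}v\|^2.$$

So there is a fixed token $a_0$ for which $d_a=|U_{a_0}^{-1}U_a|_v$ satisfies

$$\mathcal E:=\frac1m\sum_ad_a^2\le4(1-\|Tv\|^2).$$

Let $D$ be the supremum of $|\mathbf g|_v$ over all constants. In the finite case, each constant equals $U_{a_0}^{-1}U_a$ for at least $m/(4|G|)$ fixed tokens, so $D\le C\sqrt{\mathcal E}$.

In the rotation case, choose from each cell a fixed token with $d_a^2\le C\mathcal E$. The corresponding rotations $\bar\theta_{a_0}^{-1}\bar\theta_a$ form an $\epsilon_0$-net. Apply the Solovay–Kitaev theorem with accuracy $q^{-2}$. The tensor power multiplies the error by at most $q$, so $D\le C\sqrt{\mathcal E}\log^4q+1/q$.

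Each $Z_a$ is a constant times $U_{a_0}^{-1}U_a$, so $|Z_a|_v\le d_a+D$. The operator $\mathbf g^{-1}W\mathbf g$ is a product of at most six constants and four copies of $Z^{\pm1}$. By Cauchy–Schwarz,

$$|\mathbf g^{-1}W\mathbf g|_v^2\le Cb^2D^2+Cb\sum_{a'\text{ in the block}}d_{a'}^2.$$

The last sum has mean at most $m\mathcal E/J\le10b\mathcal E$ over the blocks. Together with (8), this gives $c\le b^2(D^2+\mathcal E)$. Since $b/q$ is small for large $q$, we conclude that $\mathcal E\ge c/\log^\nu q$ in both cases. The vector $v$ was arbitrary, so the bound on $\|T\|$ follows. $\square$

**Proposition 2.** *Let $m$ be large and $m^2\le L\le2^{m/20}$. Let $q$ be the largest even integer at most $L/(m\log^\nu L)$. Let $\pi$ be the law of the teacher given its fixed tokens, assumed spread, and given $\theta\bmod K$. For unit vectors $v_1,v_2\in V$ and measurable $f$ with $|f|\le1$,*

$$\Big\|\,\mathbb E_\pi\big[f(\theta)\langle\rho(\theta(w))v_1,v_2\rangle\big]\Big\|_{L^q(w)}\le2^{-cm}.$$

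*Proof.* Under $\pi$ the free tokens are independent and uniform on cosets of $K$. Since $h\in K$, the law $\pi$ is a mixture, over $\bar\theta$, of the single-teacher laws in Proposition 1. By Minkowski's inequality it suffices to treat one such law.

Expand the $q$-th power using $q$ independent teachers, and average over the independent tokens of $w$. The result is

$$\mathbb E\Big[\prod_jf(\theta^j)\,\big\langle T^Lv_1^{\otimes q},v_2^{\otimes q}\big\rangle\Big]\le\mathbb E\|T\|^L\le2^{-cqm}+\exp(-cL/\log^\nu q).$$

We have $L/\log^\nu q\ge qm$. Taking $q$-th roots proves the claim. $\square$

### A.4 Lower Bounds

*Proof of Theorem 1(b).* Write $K=K_*$ and $N=\gamma_\infty(K)$. Since the chain (2) has stabilized, $\phi^N$ is constant on cosets of $K$. Hence $\phi^N=\phi^K$, and

$$\psi_y=\mathbf 1[\phi=y]-\phi^K_y$$

has mean zero on every coset of $N$.

The real functions with this property form a representation under right translation, with no nonzero vector fixed by $N$. Each irreducible summand $\rho$ has $\rho(N)\ne1$, so $\rho(K)$ is not nilpotent. The value $\psi_y(g)$ is the translate of $\psi_y$ by $g$, evaluated at the identity. So $\psi_y$ is a linear combination of boundedly many matrix coefficients of these summands, with bounded coefficients. Proposition 2 therefore applies to $\psi_y$, up to a constant factor.

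Condition on the learner's coins, on $\theta\bmod K$ and on the fixed tokens. We may assume that these tokens are spread, at a cost of $2^{-cm}$. Let $\pi$ be the conditional law of the teacher. Let $Q$ draw $w$ uniformly and then draw $y$ from $\phi^K(\theta(w))$, which depends only on what we conditioned on. The true law of an episode has density

$$\Lambda_{w,y}(\theta)=1+\frac{\psi_y(\theta(w))}{\phi^K_y(\theta(w))}$$

relative to $Q$. On the support of $Q$, the denominator is at least $1/|G|$, and $0\le\Lambda\le|G|$.

For every $f$ with values in $[0,1]$,

$$\big|\mathbb E_\pi[f(\Lambda_{w,y}-1)]\big|\le|G|\sum_{y'}\big|\mathbb E_\pi[f\,\psi_{y'}(\theta(w))]\big|.$$

The right side has $L^q$ norm at most $2^{-2c_1m}$, for a constant $c_1>0$. By Markov's inequality, (4) holds with

$$\eta=2^{-c_1m},\qquad\kappa=c_1mq\ge cL/\log^2L.$$

Lemma 4, with $\Gamma=\max(2,|G|)$, now applies to every learner with $cmL/\log^2L$ bits. For $n\le2^{cm}$, up to total variation $2^{-cm}$, the next episode is drawn from $Q$ independently of the memory. In that experiment every prediction has error at least $\mathbb E_w[1-\max_y\phi^K_y(\theta(w))]$. The teacher is balanced, so this is at least $\varepsilon_*-(3/4)^L$. $\square$

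*Proof of Theorem 3.* Condition on the coins and on spread fixed tokens. Let $Q$ draw $w$ and $y$ independently and uniformly, so that $\Lambda_{w,y}(\theta)=1+y\,\theta(w)_{11}\in[0,2]$. Proposition 2 with $\nu=10$ gives (4) with $\eta=2^{-cm}$ and $\kappa\ge cL/\log^{10}L$, as above. The lower bound follows from Lemma 4.

For the upper bound, the rule $\operatorname{sign}\theta(w)_{11}$ has error $\frac12-\frac12\mathbb E|\theta(w)_{11}|$. For any unit row vector $s$, the first coordinate of $s\theta_a$ is uniform on $[-1,1]$. By the law of large numbers on finite nets of the sphere, the average of its absolute value over $a$ tends to $1/2$ in probability, uniformly in $s$. Conditioning on the first $L-1$ tokens shows that the error of the rule tends to $1/4$, uniformly in $L$.

A $(10^{-3}/L)$-net of $SO(3)$ has $O(L^3)$ points. It gives $L^{O(m)}$ assignments, one of which approximates $\theta(w)$ within $10^{-3}$ on every word. The sign rule of that assignment has excess error at most $10^{-3}$. By Hoeffding's inequality, minimizing the empirical error over these assignments on $Cm\log L$ episodes gives error at most $0.26$ for large $m$. $\square$

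### A.5 Solvable Groups

*Proof of Theorem 2.* Choose normal subgroups $G=G_0>G_1>\cdots>G_k=1$ with elementary abelian factors. Run $|G|$ copies of the following procedure, one for each guess of $\theta_1$. We analyze the copy with the correct guess.

Suppose $\theta\bmod G_i$ is known, and work in $G/G_{i+1}$. Write $A=G_i/G_{i+1}$ additively. Choose a lift $\hat\theta$ with $\hat\theta_1=\theta_1$. Then $\theta_a=x_a\hat\theta_a$ for unknown $x_a\in A$ with $x_1=0$.

Start each episode with $\hat s_0=1$ and all $J_a=0$. On reading $w_t$, update

$$J_{w_t}\leftarrow J_{w_t}+\mathrm{Ad}(\hat s_{t-1}),\qquad\hat s_t=\hat s_{t-1}\hat\theta_{w_t},$$

where $\mathrm{Ad}(s)$ is the linear map $x\mapsto sxs^{-1}$ on $A$. Moving all factors $x_a$ to the left gives

$$\theta(w)\,\hat s_L^{-1}=\sum_aJ_ax_a.$$

Each label thus supplies $O(1)$ linear equations in $O(m)$ unknowns over a prime field. Keeping them in echelon form takes $O(m^2)$ bits and $O(m^2)$ operations per label.

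We show that $n=Cm\log m$ episodes determine the solution. Consider a candidate $\theta'\ne\theta$ with $\theta'_1=\theta_1$. The map $a\mapsto\theta'_a\theta_a^{-1}$ is not constant, so it differs from its most frequent value on some number $j\ge1$ of tokens. Given the first $L-1$ tokens, the equality $\theta'(w)=\theta(w)$ prescribes the value of this map on the last token. The candidate therefore survives with probability at most $e^{-jn/m}$. There are at most $|G|(m|G|)^j$ candidates for each $j$. For large $C$, the probability that any survives is at most $m^{-2}$.

After $k$ stages, the copies hold at most $|G|$ assignments, and these include $\theta$ with probability $1-O(m^{-2})$. Test them on $Cm\log m$ further episodes and use one that makes no mistake. With probability $1-O(m^{-2})$ its error is at most $1/(2m)$. $\square$

### A.6 The Examples

*Proof of Corollary 1.* (i) For injective $\phi$ we have $\mathrm{Inv}(\phi^N)=N$, so $K_{i+1}=\gamma_\infty(K_i)$. Thus $K_*=[K_*,K_*]$ and $G/K_*$ is solvable. These two properties characterize the last term of the derived series. The label is uniform on $|K_*|$ values in each coset.

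(ii) If $G$ is nilpotent, then every $N_i$ is trivial, so $K_*\le\mathrm{Inv}(\phi)$ and $\varepsilon_*=0$. Otherwise $G$ has a maximal subgroup $H$ that is not normal. It cannot contain $N_0$, because maximal subgroups of the nilpotent group $G/N_0$ are normal. So $HN_0=G$, and $N_0$ acts transitively on the cosets of $H$. For the readout $\phi(g)=Hg$, the distribution $\phi^{N_0}(g)$ is then uniform for every $g$. Hence $K_*=G$ and $\varepsilon_*=1-1/[G:H]>0$.

(iii) The stabilizer $H$ of the start state is maximal. If it is normal, then it is trivial and $G$ is cyclic of prime order. Otherwise the argument in (ii) applies, with $[G:H]=k$. $\square$
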